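# Curvature Changes the Minimax Rate in Varying-Coefficient Fréchet Regression with a Binary Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the response is Euclidean and the predictor is randomized, the slope of a varying-coefficient model can be estimated at the rate given by its own smoothness, however rough the baseline is. We show that this fails for curved response spaces. We take a binary predictor, a response in a suitably convex ball of a $q$-dimensional Riemannian manifold, and a metric-space effect modifier with small-ball probabilities of order $h^\alpha$. The conditional Fréchet means are $s_0$-Hölder with $s_0\le1$. The slope between them is $s_1$-Hölder with $s_0\le s_1\le 1$, or constant ($s_1=\infty$). The conditional laws are otherwise unrestricted. Under a spanning condition on the curvature, which holds for every irreducible symmetric space with $q\ge2$, the pointwise minimax rate for the slope is $n^{-r}$, where

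$$r=\min\Big\{\frac1{2+\alpha/s_1},\ \frac{q+1}{2+\alpha/s_1+q\alpha/s_0}\Big\}.$$

The dimension of the response thus enters the exponent. The lower bound holds even when the predictor is a fair coin and the law of the modifier is known. The upper bound needs neither property, and is attained by a determinant correction on matched groups of $q+1$ observations. Without the spanning condition, any nonzero curvature still rules out the Euclidean rate when $\alpha/s_0>2+\alpha/s_1$.

*Keywords:* curvature, Fréchet regression, minimax rate, random objects, varying-coefficient model.

## 1 Introduction

Directions, rotations, shapes and covariance matrices are often analysed in geometries that have a distance but no addition. Petersen & Müller (2019) developed regression for such responses through weighted Fréchet means. Wang, Zhang & Xu (2025) brought the varying-coefficient model of Hastie & Tibshirani (1993) into this setting, and allowed the effect modifier $U$ to be a random object too. For general responses, their rates concern the fitted value.

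For fitted values, local Fréchet estimators attain Euclidean exponents under suitable convexity and smoothness conditions (Schötz 2022, 2026, Im & Kurisu 2026). A varying-coefficient model, however, is usually fitted for its slope, which describes how the effect of a predictor changes with $U$. Kurisu et al. (2024) formalized effects on random objects through geodesics. The slope is often much simpler than the baseline, so one hopes to estimate it faster than the fitted value.

For real responses this question has a long history. Fan & Zhang (1999) showed that a two-step method can estimate a smooth coefficient at its own rate. For a binary predictor with unknown propensity, Gao & Han (2020) used matched pairs to obtain the exponent in the abstract with $q=1$, up to logarithms. Kennedy et al. (2024) incorporated smoothness of the propensity, and Hou & Li (2026) and Liu & Neykov (2026) studied the roles of the covariate density and of global loss. These slow rates are caused by confounding, and they disappear under randomization.

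This paper shows that curvature produces a form of confounding that randomization does not remove. In the setting of the abstract, we obtain three results.

1. We construct a slope estimator with rate $n^{-r}$ on any $q$-dimensional manifold. It assumes only overlap and a small-ball lower bound on the design.
2. Under the spanning condition, we prove a matching lower bound for every fixed randomized design with small-ball probabilities of order $h^\alpha$. For a simply connected symmetric space, $q$ is replaced by the dimension of its largest curved irreducible factor.
3. We prove that, for such designs, the Euclidean rate is attainable at every baseline smoothness if and only if the response space is flat. An obstruction persists when the whole conditional law is Hölder.

Discarding poorly matched observations is an idea of Gao & Han (2020), and clearing an inverse with a determinant is familiar from panel data (Graham & Powell 2012). Our lower bounds use locally correlated nuisance perturbations, as in Robins et al. (2009) and Kennedy et al. (2024). Aronow & Lopatto (2026) match moments at several nearby points by perturbing the design density. Here the design is fixed, and the necessary freedom comes from the geometry of the response.

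Section 2 gives the Euclidean benchmark. Section 3 defines the slope and its estimator, Section 4 states the results, and Section 5 discusses their limits. The proofs follow in the Supplementary Material.

## 2 Varying-coefficient model

Let $(\mathcal U,\delta)$ be a compact metric space of diameter at most one. Write $B(u,h)$ for a closed ball and $\varphi_u(h)=\mathbb P(U\in B(u,h))$. We observe independent copies $(X_i,U_i,Y_i)$, $i=1,\dots,n$, of $(X,U,Y)$, where $X\in\{0,1\}$.

Fix $\alpha>0$, $s_0\in(0,1]$ and $s_1\in[s_0,1]\cup\{\infty\}$. An $\infty$-Hölder function means a constant one. Put $\alpha_j=\alpha/s_j$ for $j=0,1$, and

$$r_q=\min\Big\{\frac1{2+\alpha_1},\ \frac{q+1}{2+\alpha_1+q\alpha_0}\Big\},\qquad q=0,1,2,\dots \tag{2.1}$$

If $\alpha_0\le2+\alpha_1$, all these exponents equal $r_0=1/(2+\alpha_1)$. Otherwise they decrease strictly from $r_0$ towards $1/\alpha_0$.

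Consider a bounded Euclidean response with

$$\mathbb E(Y\mid X,U)=\beta_0(U)+X\beta(U).$$

If $X$ is a fair coin independent of $U$, then

$$\mathbb E\{2(2X-1)Y\mid U\}=\beta(U). \tag{2.2}$$

Suppose that $\beta$ is $s_1$-Hölder and $\varphi_u(h)\ge ch^\alpha$. The average of $2(2X_i-1)Y_i$ over $U_i\in B(u,n^{-r_0/s_1})$ then has mean absolute error $O(n^{-r_0})$. We call this the oracle rate. It depends neither on the smoothness of $\beta_0$ nor on the dimension of $Y$.

## 3 Varying-coefficient Fréchet regression on a manifold

Let $\mathcal M$ be a complete smooth Riemannian manifold of dimension $q$, with distance $d$. The response space $\mathcal Y$ is a closed geodesic ball, or a product of such balls if $\mathcal M$ is a product. Throughout, we require that

- any two points of $\mathcal Y$ are joined by a unique minimizing geodesic, which lies in $\mathcal Y$;
- $d^2$ is smooth near $\mathcal Y\times\mathcal Y$;
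- for some $\lambda>0$, the Hessian of $d^2(\cdot,y)/2$ is at least $\lambda$ on $\mathcal Y$, for all $y\in\mathcal Y$.

These conditions hold for every sufficiently small ball, every ball in a Hadamard manifold, and every ball of radius below $\pi/4$ on the unit sphere; see Karcher (1977).

Identify the tangent spaces with $\mathbb R^q$ by radial parallel transport from the centre of $\mathcal Y$, and write

$$g(b,y)=\log_b y\in\mathbb R^q,\qquad H(b,y)=\operatorname{Hess}_b\tfrac12d^2(b,y)\in\mathrm{Sym}_q,$$

where $\mathrm{Sym}_q$ is the space of symmetric matrices. In Euclidean space, $g(b,y)=y-b$ and $H(b,y)=I_q$.

For binary $X$, the regression weight of Wang et al. (2025) at $x\in\{0,1\}$ equals $\mathbb 1\{X=x\}/\mathbb P(X=x\mid U=u)$. Their regression function is therefore

$$m_x(u)=\operatorname*{arg\,min}_{y\in\mathcal Y}\mathbb E\{d^2(Y,y)\mid X=x,U=u\}.$$

**Definition 1** (Slope). A *contrast* is a map $\Delta$ into $\mathbb R^q$, smooth near $\mathcal Y\times\mathcal Y$, such that $\Delta(b,b)=0$ and the derivative in the second argument is invertible everywhere. The *slope* is $\beta(u)=\Delta(m_0(u),m_1(u))$.

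The main example is $\Delta=g$, the initial velocity of the geodesic from $m_0(u)$ to $m_1(u)$. It reduces to the slope of Section 2 in Euclidean space. Theorems 1–3 hold for every fixed contrast, so they do not depend on how tangent spaces are identified.

To see the difficulty, linearize at a nearby point $b$. The mean of $g(b,Y)$ given $X=x$ and $U=u$ is approximately

$$\mathbb E\{H(b,Y)\mid X=x,U=u\}\ g(b,m_x(u)).$$

The matrix factor is a known source of linearization bias (Chouaf & Liu 2026). It depends on the dispersion of $Y$, so the two arms weight the baseline differently when observations are pooled over $u$. It acts as an unknown, matrix-valued propensity. The following estimator of $\beta(u)$ eliminates it.

**Pilot.** Among the first $\lfloor n/2\rfloor$ observations, let $\widehat m_x(u')$ be the Fréchet mean of the responses with $X_i=x$ and $\delta(U_i,u')\le n^{-1/(2s_0+\alpha)}$. Use the centre of $\mathcal Y$ if there are none. This is the estimator of Wang et al. (2025) with a uniform kernel.

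**Matching.** Put $\epsilon=n^{-r_q}$ and $h_j=\epsilon^{1/s_j}$, so that $h_0\le h_1\le1$. A *group* is a tuple $(i_0,\dots,i_q)$ of distinct remaining observations with

$$X_{i_0}=1,\quad \delta(U_{i_0},u)\le5h_1,\qquad X_{i_l}=0,\quad\delta(U_{i_l},U_{i_0})\le4h_0\quad(1\le l\le q).$$

Choose a maximal family of disjoint groups greedily, without using the responses.

**Correction.** For one group, let $b_x=\widehat m_x(U_{i_0})$, and let $A_0,A_1$ be the partial derivatives of $\Delta$ at $(b_0,b_1)$. Set

$$(H_0,g_0)=(H,g)(b_1,Y_{i_0}),\qquad (H_l,g_l)=(H,g)(b_0,Y_{i_l})\quad(1\le l\le q).$$

For a permutation $\pi$ of $\{1,\dots,q\}$, let $H^\pi$ and $g^\pi$ take their $l$th rows from $H_{\pi(l)}$ and $g_{\pi(l)}$. Define

$$\mathsf D=\frac1{q!}\sum_\pi\det H^\pi,\qquad \mathsf V=\frac1{q!}\sum_\pi\operatorname{adj}(H^\pi)g^\pi,\qquad \Gamma=A_1^{-\mathrm T}H_0A_1^{-1},$$

$$M=\mathsf D\,\Gamma,\qquad N=\Gamma\{\mathsf D\,\Delta(b_0,b_1)+A_0\mathsf V\}+\mathsf D\,A_1^{-\mathrm T}g_0 .$$

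Summing over the selected groups, the estimator is

$$\widehat\beta(u)=\Big(\sum M\Big)^{-1}\sum N, \tag{3.1}$$

with $\widehat\beta(u)=0$ if there is no group.

## 4 Theoretical properties

### 4.1 Upper bound

We use two assumptions, with fixed positive constants $L$, $c_1$ and $\pi_0$.

(A1) On the support of $U$, the maps $m_0,m_1$ are $s_0$-Hölder and $\beta$ is $s_1$-Hölder, all with constant $L$.

(A2) For every $u$ in the support and $0<h\le1$, $\varphi_u(h)\ge c_1h^\alpha$. Moreover, $\pi_0\le\mathbb P(X=1\mid U)\le1-\pi_0$.

Assumption (A1) constrains only the regression function, so arbitrary heteroscedasticity is allowed. Assumption (A2) requires no density for $U$ and no smoothness of the propensity.

**Theorem 1.** *Uniformly over all laws satisfying (A1) and (A2), and all $u$ in the support of $U$, the estimator (3.1) satisfies*

$$\mathbb E|\widehat\beta(u)-\beta(u)|\le Cn^{-r_q}.$$

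The pilot alone gives the bound $n^{-1/(2+\alpha_0)}$. Theorem 1 improves it by a power of $n$ whenever $s_1>s_0$.

### 4.2 Lower bounds

For an interior point $b$ of $\mathcal Y$, let

$$\mathcal S_b=\operatorname{span}\{H(b,y)-I_q:\ y\in\mathcal Y\}.$$

(A3) The predictor $X$ is a fair coin independent of $U$. The law $\mu$ of $U$ is fixed and known, and $c_1h^\alpha\le\mu(B(u,h))\le c_2h^\alpha$ for all $u\in\mathcal U$ and $0<h\le1$.

(A4) For some interior point $b$ of $\mathcal Y$, $\mathcal S_b=\mathrm{Sym}_q$.

Assumption (A3) describes a randomized experiment, and includes a uniform modifier on a cube. Assumption (A4) is the spanning condition. For $q\ge2$, Section S1 verifies it for an open dense set of curvature tensors and for all irreducible symmetric spaces.

Fix $u_0\in\mathcal U$, and let $\mathcal R_n$ be the minimax risk $\inf_{\widetilde\beta}\sup\mathbb E|\widetilde\beta-\beta(u_0)|$ over the laws satisfying (A1) and (A3).

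**Theorem 2.** *Under (A4), $\mathcal R_n\ge cn^{-r_q}$ for some $c>0$ and all large $n$. Hence $\mathcal R_n\asymp n^{-r_q}$.*

Under (A4), randomization and knowledge of the design therefore do not improve the rate. This remains true however small the fixed curvature or the fixed ball $\mathcal Y$ may be.

The next theorem dispenses with (A4) and allows smooth conditional laws. For $0<s_2\le s_0$, let $\mathcal R_n(s_2)$ be the minimax risk when the law of $Y$ given $X=x,U=u$ is also $s_2$-Hölder in $u$ for total variation, with constant $L$. Put $\mathcal R_n(0)=\mathcal R_n$.

**Theorem 3.** *Suppose that the curvature tensor is not identically zero on $\mathcal Y$. Let $0\le s_2\le s_0$ and $\alpha_2=\alpha/(s_0+s_2)$. If $\alpha_2>2+\alpha_1$, then for some $c>0$ and all large $n$,*

$$\mathcal R_n(s_2)\ge c\,n^{-2/(2+\alpha_1+\alpha_2)}.$$

This is the exponent of Kennedy et al. (2024), with the smoothness of the noise law in place of that of the propensity. For example, when $\alpha>4$, a constant slope cannot be estimated at the root-$n$ rate even if the conditional laws are Lipschitz.

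**Corollary 1.** *Let $\Delta=g$. Then $\mathcal R_n=O(n^{-r_0})$ if and only if $\mathcal Y$ is flat or $\alpha_0\le2+\alpha_1$.*

**Corollary 2.** *Let $\mathcal M$ be a product of a Euclidean space and irreducible symmetric spaces of dimension at least two. Let $\mathcal Y$ be a product of balls in the factors, and let $\Delta=g$. If $q_*$ is the largest dimension of a curved factor, with $q_*=0$ if there is none, then $\mathcal R_n\asymp n^{-r_{q_*}}$.*

Every simply connected symmetric space has this form. Table 1 gives examples.

*Table 1: Minimax rates for a constant slope under (A1) and (A3), with $s_0=1$ and $\alpha=6$.*

| Response space | $q_*$ | Rate |
|---|---|---|
| $3\times3$ positive definite matrices, log-Euclidean metric | 0 | $n^{-1/2}$ |
| Sphere $\mathbb S^2$ | 2 | $n^{-3/14}$ |
| Rotations $SO(3)$ | 3 | $n^{-1/5}$ |
| $3\times3$ positive definite matrices, affine-invariant metric | 5 | $n^{-3/16}$ |

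## 5 Discussion

In a flat space, one randomized observation gives an unbiased estimate of the slope. Under (A4), the Hessian of the squared distance couples all $q$ coordinates of the baseline, and $q+1$ nearby observations are needed to eliminate them. The choice of metric on the response can therefore change the exponent.

The results are restricted to a binary predictor and to the exponents fixed in Section 2, and the estimator uses $\alpha$, $s_0$ and $s_1$. Theorem 3 is only a lower bound. We do not determine the exact exponent when the conditional laws are Hölder, or for curved manifolds covered by neither (A4) nor Corollary 2.

# Supplementary Material

Section S1 verifies (A4). Section S2 proves the upper bound, Section S3 the lower bounds, and Section S4 the corollaries. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. By (2.1),

$$\epsilon^2\,nh_1^\alpha\min(1,nh_0^\alpha)^q=1. \tag{S0}$$

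## S1 Verification of assumptions

**Lemma 1.** *Let $b$ be an interior point of $\mathcal Y$, and let $q\ge2$.*

*(i) If the curvature tensor at $b$ is nonzero, then $\mathcal S_b\ne\{0\}$. If it lies outside a certain proper algebraic set, then $\mathcal S_b=\mathrm{Sym}_q$.*

*(ii) If $\mathcal M$ is an irreducible symmetric space, then $\mathcal S_b=\mathrm{Sym}_q$.*

*Proof.* (i) Let $R_z=R(\cdot,z)z$ be the Jacobi operator at $b$. The Jacobi equation gives the standard expansion

$$H(b,\exp_bz)=I_q-\tfrac13R_z+O(|z|^3). \tag{S1.1}$$

Since $\mathcal S_b$ is closed, it contains every $R_z$. These operators determine the curvature tensor, which proves the first claim.

The map $zz^{\mathrm T}\mapsto R_z$ extends to an endomorphism of $\mathrm{Sym}_q$, whose determinant is a polynomial in the curvature tensor. For the unit sphere it is the invertible map $S\mapsto\operatorname{tr}(S)I_q-S$. The polynomial is thus nonzero.

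(ii) In a symmetric space, $H(b,\exp_bz)=f(R_z)$ for small $z$, where $f(t)=\sqrt t\cot\sqrt t$. No Taylor coefficient of $f$ vanishes. Hence $\mathcal S_b$ contains $\mathcal T=\operatorname{span}\{R_z^k:z\in\mathbb R^q,\ k\ge1\}$, which is invariant under the isotropy group.

We use the following facts about restricted roots (Helgason 1978). Every tangent vector lies in a maximal abelian subspace $\mathfrak a$. The tangent space is the orthogonal sum of $\mathfrak a$ and the root spaces $\mathfrak p_\gamma$ of the positive roots $\gamma\in\mathfrak a$. For $z\in\mathfrak a$, $R_z$ vanishes on $\mathfrak a$ and equals $\pm\langle\gamma,z\rangle^2$ on $\mathfrak p_\gamma$. If $2\gamma$ is not a root, then $V=\mathbb R\gamma\oplus\mathfrak p_\gamma$ is a Lie triple system of rank one, and the isotropy elements preserving $V$ act transitively on its unit sphere.

For generic $z\in\mathfrak a$, the projection onto $\mathfrak p_\gamma$ is a polynomial in $R_z$ without constant term, so it lies in $\mathcal T$. Suppose that $2\gamma$ is not a root, and let $P_V$ be the projection onto $V$. Transitivity gives $P_V-ee^{\mathrm T}\in\mathcal T$ for every unit $e\in V$. Summing over an orthonormal basis gives $(\dim V-1)P_V\in\mathcal T$, and hence $\gamma\gamma^{\mathrm T}\in\mathcal T$. Every root is proportional to one of this kind, so the conclusion holds for all roots.

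By irreducibility, the Dynkin diagram of the simple roots $\gamma_i$ is connected. The sum of the simple roots along any path is a root. Induction on the length of the path gives $\gamma_i\gamma_j^{\mathrm T}+\gamma_j\gamma_i^{\mathrm T}\in\mathcal T$ for all $i,j$. Thus $zz^{\mathrm T}\in\mathcal T$ for every $z\in\mathfrak a$, and therefore for every tangent vector. □

## S2 Proof of Theorem 1

For a law $Q$ on $\mathcal Y$, write $g_Q(b)=\int g(b,y)\,dQ(y)$ and $H_Q(b)=\int H(b,y)\,dQ(y)$.

**Lemma 2.** *The Fréchet mean $m$ of $Q$ is the unique zero of $g_Q$ in $\mathcal Y$. Uniformly in $Q$ and $b\in\mathcal Y$,*

$$\lambda\,d(b,m)\le|g_Q(b)|,\qquad g_Q(b)=H_Q(b)g(b,m)+O(d^2(b,m)).$$

*Proof.* The function $\frac12\int d^2(\cdot,y)\,dQ(y)$ has gradient $-g_Q$ and Hessian $H_Q\succeq\lambda I_q$. At a minimizer $m$ we have $\langle g_Q(m),g(m,y)\rangle\le0$ for all $y\in\mathcal Y$. Integrating against $Q$ gives $g_Q(m)=0$. Strong convexity along the geodesic from $m$ to $b$ gives the inequality, and hence uniqueness. Taylor expansion of $g_Q$ along the geodesic from $b$ to $m$ gives the second formula. □

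**Lemma 3.** *Both $\mathsf D$ and $\mathsf V$ are multilinear in the pairs $(H_l,g_l)$, $1\le l\le q$. If $g_l=H_lz$ for all $l$, then $\mathsf V=\mathsf Dz$. If $H_l\succeq\lambda I_q$ for all $l$, then $\mathsf D\ge\lambda^q$.*

*Proof.* By Cramer's rule, every entry of $\operatorname{adj}(H^\pi)g^\pi$ is a determinant with one row from each pair. So is $\det H^\pi$. If $g_l=H_lz$ for all $l$, then $g^\pi=H^\pi z$, which gives the second claim.

Finally, $\mathsf D$ is the mixed discriminant. For $H_l=a_la_l^{\mathrm T}$ it equals $\det(a_1,\dots,a_q)^2/q!\ge0$. By multilinearity it is monotone in each positive semidefinite argument, and its value at $(\lambda I_q,\dots,\lambda I_q)$ is $\lambda^q$. □

**Proof of Theorem 1.** We first bound the pilot error at a support point $u'$. Put $h_*=n^{-1/(2s_0+\alpha)}$. By Lemma 2, $\lambda d(\widehat m_x(u'),m_x(u'))$ is at most the norm of the average of $g(m_x(u'),Y_i)$ over the window. Given the design, these terms are bounded and independent, with means $O(h_*^{s_0})$. Their number is binomial with mean at least $cnh_*^\alpha$. A binomial variable $Z$ satisfies $\mathbb E(1+Z)^{-1}\le1/\mathbb EZ$, so

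$$\mathbb E\,d^2(\widehat m_x(u'),m_x(u'))\le Cn^{-2/(2+\alpha_0)}\le C\epsilon. \tag{S2.1}$$

For the last step, if $\alpha_0\le2$ then $r_q\le1/2\le2/(2+\alpha_0)$. If $\alpha_0>2$, then $r_q\le(q+1)/(2+q\alpha_0)\le2/(2+\alpha_0)$.

Next, condition on the first half of the sample and on the design of the second half. Write $\mathbb E'$ for this conditional expectation. For one group, put $z_x=g(b_x,m_x(U_{i_0}))$ and $\omega=|z_0|^2+|z_1|^2+\epsilon$. Lemma 2 and (A1) give

$$\mathbb E'g_0=(\mathbb E'H_0)z_1+O(\omega),\qquad \mathbb E'g_l=(\mathbb E'H_l)z_0+O(\omega)\quad(1\le l\le q).$$

The responses are conditionally independent, so Lemma 3 gives $\mathbb E'\mathsf V=(\mathbb E'\mathsf D)z_0+O(\omega)$. Therefore

$$\mathbb E'N=(\mathbb E'M)\{\Delta(b_0,b_1)+A_0z_0+A_1z_1\}+O(\omega)=(\mathbb E'M)\beta(u)+O(\omega).$$

The second equality uses a Taylor expansion of $\Delta$ and $|\beta(U_{i_0})-\beta(u)|\le C\epsilon$.

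By Lemma 3, every $M$ is symmetric with $M\succeq cI_q$. The vectors $N-M\beta(u)$ are bounded and conditionally independent across groups. If $K$ is the number of groups, (S2.1) and the independence of the two halves yield

$$\mathbb E|\widehat\beta(u)-\beta(u)|\le C\,\mathbb E(1+K)^{-1/2}+C\epsilon. \tag{S2.2}$$

It remains to bound $K$ from below. Take a maximal subset of the support with pairwise distances greater than $2h_0$. Its Voronoi cells have probability at least $c_1h_0^\alpha$ and diameter at most $4h_0$. The cells meeting $B(u,h_1)$ lie in $B(u,5h_1)$ and have total probability at least $c_1h_1^\alpha$. Put $p_0=\min(c_1h_0^\alpha,1/n)$. Using auxiliary uniform marks, cut from these cells at least $c_1h_1^\alpha/(2p_0)$ disjoint boxes, each of probability $p_0$.

Replace the second half by a sample of Poisson size with mean $n/4$. It can be coupled as a subsample of that half, except on an event of probability at most $e^{-cn}$. The boxes are then independent. By overlap, each contains a group with probability at least $c(np_0)^{q+1}$. By (S0), the number of such boxes dominates a binomial variable of mean at least $c\epsilon^{-2}$.

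A maximal disjoint family has at least $1/(q+1)$ times as many groups as any other disjoint family. Thus $\mathbb E(1+K)^{-1/2}\le C\epsilon+e^{-cn}$, and (S2.2) completes the proof. □

## S3 Proofs of the lower bounds

We use the two-prior form of Le Cam's method (Tsybakov 2009, Chapter 2). Suppose that $\beta(u_0)=0$ under one prior and $\beta(u_0)=\theta$ under another. If the two mixture laws of the data have Kullback–Leibler divergence at most $1/2$, then the minimax risk is at least $|\theta|/4$. The design has the same law under both of our priors, so the divergence can be computed conditionally on it and then averaged.

The first lemma supplies noise laws with prescribed Fréchet means.

**Lemma 4.** *Let $b$ be an interior point of $\mathcal Y$. There is a finite subset of $\mathcal Y$ carrying probability vectors*

$$p(S,z,\theta)=p^*+\Lambda_1S+\Lambda_2W(S,z,\theta),$$

*defined for small $S\in\mathcal S_b$ and $z,\theta\in\mathbb R^q$, with the following properties.*

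*(i) Their entries are bounded away from zero, and $\Lambda_1,\Lambda_2$ are linear.*

*(ii) The Fréchet mean is a smooth function $T(z,\theta)$ that does not depend on $S$, and $\Delta(T(z,0),T(z,\theta))=\theta$.*

*(iii) The function $W$ is smooth, and affine in $S$. For invertible matrices $H^*$ and $A$,*

$$W(S,z,\theta)=(H^*+S)(z+A^{-1}\theta)+O(|z|^2+|\theta|^2).$$

*Proof.* Consider the span of the vectors $F(y)=(1,g(b,y),H(b,y))$, $y\in\mathcal Y$. It contains $F(b)=(1,0,I_q)$. Differentiating at $y=b$ and using (S1.1), it contains every $(0,w,0)$. Hence it contains $(0,0,S)$ for all $S\in\mathcal S_b$.

Choose finitely many points $y_k$ whose vectors $F(y_k)$ have the same span, and such that the origin is interior to the convex hull of the $g(b,y_k)$. There is then a strictly positive probability vector $p^*$ with $g_{p^*}(b)=0$. Put $H^*=H_{p^*}(b)$. Choose linear maps with

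$$\sum_k(\Lambda_1S)_kF(y_k)=(0,0,S),\qquad \sum_k(\Lambda_2w)_kF(y_k)=(0,w,0).$$

The implicit function theorem gives a smooth $T$ with $T(z,0)=\exp_bz$ and $\Delta(T(z,0),T(z,\theta))=\theta$. If $A$ is the derivative of $\Delta$ in its second argument at $(b,b)$, then $g(b,T(z,\theta))=z+A^{-1}\theta+O(|z|^2+|\theta|^2)$.

The equation

$$\sum_k(p^*+\Lambda_1S+\Lambda_2w)_k\,g(T(z,\theta),y_k)=0$$

is linear in $w$. Its matrix does not depend on $S$ and equals $I_q$ at $z=\theta=0$. Its solution $W$ is therefore smooth, affine in $S$, and zero at $z=\theta=0$. This gives (i). Lemma 2 gives (ii). It also gives the expansion in (iii), because $g_p(b)=W$ and $H_p(b)=H^*+S$. □

The next lemma explains why $q$ observations are not enough.

**Lemma 5.** *Let $S_i\in\mathrm{Sym}_q$ and $z_k\in\mathbb R^q$ be finitely many matrix and vector indeterminates. The upper-triangular entries of the $S_i$ and the entries of the $S_iz_k$ satisfy no nonzero polynomial relation of degree at most $q$.*

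*Proof.* Let $P$ be a polynomial of degree at most $q$ in the variables $(S_i,w_{ik})$. Suppose that it vanishes on $L_z=\{w_{ik}=S_iz_k\text{ for all }i,k\}$ for every $z=(z_k)$. Each $L_z$ is a linear subspace. Thus the symmetric $m$-linear form $P_m$ of the degree-$m$ part of $P$ vanishes whenever all its arguments lie in one $L_z$.

For $a\in\mathbb R^q$ and scalars $t=(t_k)$, let $\xi(i,a,t)$ be the point with $S_i=aa^{\mathrm T}$, $w_{ik}=t_ka$ for all $k$, and all other coordinates zero. Take $m\le q$ such points $\xi(i_l,a_l,t^l)$ with linearly independent $a_l$. For each $k$, choose $z_k$ with $a_l^{\mathrm T}z_k=t^l_k$ for all $l$. All $m$ points then lie in $L_z$, so $P_m$ vanishes on them. By continuity, this holds for arbitrary $a_l$. The points $\xi(i,a,t)$ span the whole space, so $P_m=0$. □

In both proofs below, $\mathcal N$ is a maximal $h$-separated subset of $\mathcal U$. By (A3), a ball of radius $\rho h$ contains at most $C(\rho)$ points of $\mathcal N$. We also use the bump function

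$$\phi(u)=\min\{1,(3-\delta(u,u_0)/h_1)_+\},$$

which is identically one when $s_1=\infty$.

**Proof of Theorem 2.** Apply Lemma 4 at the point given by (A4).

*Step 1: a submodel.* Let $h=h_0$, and let $v(u)$ be a nearest point of $\mathcal N$ to $u$. Normalize the functions $(2-\delta(\cdot,v)/h)_+$, $v\in\mathcal N$, to obtain a partition of unity $(\psi_v)$ with Lipschitz constants at most $C/h$.

Fix an integer $J\ge1$ with $2(J+1)r_q>1$. Let $\Sigma$ consist of the multisets $\sigma$ of points of $\mathcal N$ that are pairwise within $4h$, with $1\le|\sigma|\le J$. For a small constant $c_*$, chosen last, put

$$\eta=c_*\epsilon,\qquad t_v(u)=\eta\psi_v(u),\qquad t^\sigma=\prod_{v\in\sigma}t_v .$$

The priors will be placed on small bounded matrices $S_{v,x}\in\mathrm{Sym}_q$ and vectors $z_\sigma\in\mathbb R^q$. Their distinct scalar entries are called *latent variables*.

Fix a unit vector $e$. Set $\theta_v=0$ under hypothesis 0 and $\theta_v=\tau\phi(v)e$ under hypothesis 1, where the constant $\tau\in(0,1]$ is chosen in Step 4. Define

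$$z(u)=\sum_{\sigma\in\Sigma}t^\sigma(u)z_\sigma,\qquad\beta(u)=\sum_{v\in\mathcal N}t_v(u)\theta_v .$$

Given $X=x$ and $U=u$, let $Y$ have law $p(S_{v(u),x},z(u),x\beta(u))$. By Lemma 4, the slope is $\beta$. At $u_0$ it equals $0$ or $\eta\tau e$.

Writing $\delta=\delta(u,u')$, we have

$$|z(u)-z(u')|\le C\eta\min(1,\delta/h),\qquad|\beta(u)-\beta(u')|\le C\eta\min(1,\delta/h_1).$$

The second bound needs checking under hypothesis 1. If $\delta\le h$, subtract $\tau\phi(u)e$ from each $\theta_v$ before taking the difference. If $\delta>h$, use $|\beta(u)-\eta\tau\phi(u)e|\le2\eta h/h_1$. Hence (A1) holds for small $c_*$.

*Step 2: reduction to polynomials.* For $\sigma\in\Sigma$ contained in $B(v,3h)$, let $O_{v,x,\sigma}$ be the coefficient of $t^\sigma$ in the Taylor series of

$$W\Big(S_{v,x},\ \sum_{\sigma'}t^{\sigma'}z_{\sigma'},\ x\sum_{v'}t_{v'}\theta_{v'}\Big),$$

where the $t_{v'}$ are regarded as variables. With $v=v(u)$, the conditional law of $Y$ is

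$$p^*+\Lambda_1S_{v,x}+\sum_\sigma t^\sigma(u)\Lambda_2O_{v,x,\sigma}+O(\eta^{J+1}). \tag{S3.1}$$

Call the distinct entries of the $S_{v,x}$ and the $O_{v,x,\sigma}$ *observables*. We will make their joint cumulants of order at most $q$ equal under the two hypotheses.

Give weight $1$ to the entries of $S_{v,x}$, and weight $2|\sigma|-1$ to those of $z_\sigma$. The weight of a monomial is the sum of the weights of its factors. A term of $O_{v,x,\sigma}$ has at most one $S$-factor. Its $z$-factors have multisets of total size at most $|\sigma|$. By Lemma 4(iii),

$$O_{v,x,\sigma}=S_{v,x}z_\sigma+\text{terms of weight less than }2|\sigma|. \tag{S3.2}$$

Denote the top-weight part of an observable $O$ by $O^\circ$.

Locate $S_{v,x}$ at $v$, and locate $z_\sigma$ at any fixed element of $\sigma$. All latent variables and all $\theta_{v'}$ occurring in $O_{v,x,\sigma}$ are then located in $B(v,3h)$.

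*Step 3: solving for the cumulants.* Let $\kappa$ be an array indexed by the nonconstant latent monomials of weight at most $2qJ$. We regard its entries as candidate joint cumulants, and write $\kappa[\cdot]$ for its linear extension.

The formula of Leonov & Shiryaev (1959) expresses the joint cumulant of $k$ monomials as $\sum_\Pi\prod_{B\in\Pi}\kappa[B]$. Here $\Pi$ ranges over the partitions of all their factors whose blocks connect the $k$ monomials. Apply this by multilinearity to $k\le q$ observables whose top weights sum to $\ell$. Constant terms contribute only if $k=1$. By (S3.2), the joint cumulant is

$$\kappa[O_1^\circ\cdots O_k^\circ]+\Psi(\kappa,\theta).$$

The remainder $\Psi$ is a polynomial in the $\theta_v$ and in entries of $\kappa$ of weight less than $\ell$. Up to relabelling, it belongs to a finite list that does not depend on $n$.

Let $\kappa^0$ be the cumulant array of independent, uniformly bounded latent variables, to be specified in Step 4. We seek $\kappa=\kappa^0+\kappa'$ such that

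$$\kappa'[O_1^\circ\cdots O_k^\circ]=\Psi(\kappa^0,0)-\Psi(\kappa,\theta) \tag{S3.3}$$

for every multiset of $k\le q$ observables, where $\theta=(\theta_v)$ is that of hypothesis 1.

Solve these equations in increasing order of $\ell$, so that the right sides are already known. Divide them into classes according to the multiset of indices $(v,x)$ and the multiset of indices $\sigma$ in $O_1^\circ\cdots O_k^\circ$. Different classes involve disjoint sets of unknowns. Within a class, the left sides are linearly independent by Lemma 5. Take the solution of least norm in each class, and set all unused entries of $\kappa'$ to zero. There are finitely many systems up to relabelling, so their solution operators are uniformly bounded.

Put $\rho_0=0$ and $\rho_\ell=q(2\rho_{\ell-1}+6)+\rho_{\ell-1}$. We claim that, for a monomial $B$ of weight at most $\ell$,

- (a) $|\kappa'[B]|\le C\tau$;
- (b) $\kappa'[B]=0$ if $B$ has no $z$-factor;
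- (c) $\kappa'[B]=0$ unless all locations of $B$ lie within $\rho_\ell h$ of a single $v$ with $\theta_v\ne0$.

Property (a) follows by induction from (S3.3). Property (b) holds because $\Psi=0$ when all the observables are $S$-entries.

For (c), argue by induction and consider a term of $\Psi$ whose values at $(\kappa^0,0)$ and $(\kappa,\theta)$ differ. In at least one of these values, all cumulant factors are nonzero. Each block therefore has diameter at most $2\rho_{\ell-1}h$, since a nonzero entry of $\kappa^0$ involves a single variable. The blocks connect at most $q$ observables, each of diameter at most $6h$. All their locations thus lie in a set of diameter at most $q(2\rho_{\ell-1}+6)h$.

The term also contains either a nonzero $\theta_v$ or a block with $\kappa'\ne0$. This supplies the required point $v$. All monomials in a class have the same locations, and a class with zero right sides has solution zero. This proves (c).

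*Step 4: constructing the priors.* Let $\rho=\rho_{2qJ}$, which does not depend on $\kappa^0$. For each $v\in\mathcal N$, take a random vector $\xi^v$ indexed by the latent variables located in $B(v,\rho h)$. These vectors are independent and of bounded dimension. Define each latent variable as the sum of its coordinates in the $\xi^v$.

Under hypothesis 0, all coordinates are independent and uniform on $[-c_3,c_3]$. The constant $c_3$ is small enough for Lemma 4 to apply. This defines $\kappa^0$.

Under hypothesis 1, assign each monomial $B$ with $\kappa'[B]\ne0$ to one point $v$ given by (c). We change the corresponding cumulant of $\xi^v$ by $\kappa'[B]$, and keep its unassigned cumulants of weight at most $2qJ$ fixed. By (a) and (b), this amounts to changing its moments of weight at most $2qJ$ by $O(\tau)$, and only for monomials with a $z$-factor.

To realize these changes, use a density

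$$1+\sum_B c_B\{B-\mathbb E_0(B\mid S\text{-coordinates})\}$$

with respect to the uniform law, whose expectation is $\mathbb E_0$. The sum runs over the monomials in $\xi^v$ that have a $z$-factor and weight at most $2qJ$.

The centred monomials are linearly independent. Indeed, a combination of the $B$ that does not depend on the $z$-coordinates is seen to vanish on setting them to zero. Their Gram matrix is thus invertible, and only finitely many such matrices occur. The prescribed moments determine coefficients $c_B=O(\tau)$, so the density is positive for a sufficiently small constant $\tau$. It leaves the joint law of the $S$-coordinates unchanged.

Cumulants add over independent vectors, so the latent variables now have the array $\kappa$. By (S3.3), the observables have the same cumulants, and hence the same moments, up to order $q$ under both hypotheses.

*Step 5: bounding the divergence.* Condition on the design. The response at $u$ depends only on the $\xi^v$ with $\delta(u,v)\le(\rho+2)h$. Join two observations if their modifiers are within $2(\rho+2)h$. Different connected components are independent under both mixtures.

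For a component with at most $q$ observations, (S3.1) and Step 4 show that the joint response probabilities differ by $O(\eta^{J+1})$. These probabilities are bounded below. All such components together contribute at most $Cn\eta^{2J+2}=o(1)$ to the divergence.

For larger components, couple the priors so that all $S$-coordinates agree, and so that the two versions of $\xi^v$ agree whenever $\phi(v)=0$. The response laws then differ by $O(\eta)$, and they coincide outside $B(u_0,Ch_1)$. By joint convexity of the divergence, each observation in this ball contributes at most $C\eta^2$, and the others contribute nothing.

An observation in such a component has at least $q$ others within $2q(\rho+2)h$. Given its location, this event has probability at most $C\min(1,nh^\alpha)^q$. By (S0), the total divergence is at most

$$C\eta^2nh_1^\alpha\min(1,nh^\alpha)^q+o(1)=Cc_*^2+o(1).$$

Taking $c_*$ small gives $\mathcal R_n\ge c_*\tau\epsilon/4$. The reverse inequality follows from Theorem 1, since (A3) implies (A2). □

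**Proof of Theorem 3.** By continuity, the curvature is nonzero at some interior point $b$. By Lemma 1, there are $S_*\in\mathcal S_b$ and a unit vector $e$ with $S_*e\ne0$. Apply Lemma 4 at $b$.

*Step 1: matching single observations.* Let $\zeta$ be the cosine of a uniform angle. For small $\eta,\nu$, consider the equations

$$\mathbb E\,W(0,\eta\zeta e+z,0)=0,\qquad \mathbb E\,W(\nu\zeta S_*,\eta\zeta e+z,\theta)=0. \tag{S3.4}$$

By Lemma 4(iii) and the implicit function theorem, they have unique small smooth solutions $z=\bar z(\eta)$ and $\theta=\bar\theta(\eta,\nu)$. Uniqueness gives $\bar z(0)=0$ and $\bar\theta(0,\nu)=\bar\theta(\eta,0)=0$. Differentiating at $\eta=0$ gives

$$\bar z'(0)=0,\qquad\partial_\eta\bar\theta(0,\nu)=-\tfrac12\nu A(H^*)^{-1}S_*e .$$

Consequently, $|\bar\theta|\asymp|\eta\nu|$ and $|\partial_\eta\bar\theta|\le C|\nu|$ near the origin.

*Step 2: the priors.* For this proof only, put

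$$\epsilon=n^{-2/(2+\alpha_1+\alpha_2)},\quad h=\epsilon^{1/(s_0+s_2)},\quad h_1=\epsilon^{1/s_1},\quad \eta=c_*h^{s_0},\quad\nu=c_*h^{s_2}.$$

Then $\eta\le\nu$. Since $\alpha_2>2+\alpha_1$, we also have $h\le h_1$ and $nh^\alpha\to0$.

With independent angles $\vartheta_v$, uniform on $[0,2\pi]$, define

$$\zeta(u)=\cos\Big(\sum_{v\in\mathcal N}\vartheta_v\min\{1,(2-\delta(u,v)/h)_+\}\Big).$$

At every $u$, at least one coefficient equals one, so $\zeta(u)$ has the law of $\zeta$. The field is $C/h$-Lipschitz and is independent on sets more than $4h$ apart.

Under hypothesis $j\in\{0,1\}$, put $\eta_j(u)=j\eta\phi(u)$. Given $X=x$ and $U=u$, let $Y$ have law

$$p\big(x\nu\zeta(u)S_*,\ \eta_j(u)\zeta(u)e+\bar z(\eta_j(u)),\ x\bar\theta(\eta_j(u),\nu)\big).$$

Over a distance $\delta$, the Fréchet means, the slope and the conditional laws change by at most

$$C\eta\min(1,\delta/h),\qquad C\eta\nu\min(1,\delta/h_1),\qquad C\nu\min(1,\delta/h),$$

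respectively. All the Hölder conditions therefore hold for small $c_*$. The two slopes at $u_0$ differ by at least $cc_*^2\epsilon$.

*Step 3: bounding the divergence.* Condition on the design, and join observations whose modifiers are within $4h$. Different components are independent under both mixtures. Only components meeting $B(u_0,3h_1)$ can have different laws.

Given the field, write the likelihood of response $i$ relative to $p^*$ as $1+f_i^{(j)}$. By (S3.4), $f_i^{(j)}$ has prior mean zero at each response value. Moreover, $|f_i^{(j)}|\le C\nu\le1/2$ and $|f_i^{(1)}-f_i^{(0)}|\le C\eta$.

For a component of size $k$, expand the mixture likelihoods $\ell_j=\mathbb E\prod_i(1+f_i^{(j)})$. The linear terms vanish. Hence $\ell_1=\ell_0$ if $k=1$, and in general

$$|\ell_1-\ell_0|\le C\eta\nu\,k2^k,\qquad\ell_0\ge2^{-k}.$$

Bounding the divergence by the chi-squared divergence, the component contributes at most $C(\eta\nu)^2\,32^k$.

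There are $k^{k-1}$ rooted labelled trees on $k$ vertices. The expected number of components of size $k$ meeting $B(u_0,3h_1)$ is therefore at most

$$C\binom nk k^{k-1}h_1^\alpha(Ch^\alpha)^{k-1}\le Cnh_1^\alpha(Cnh^\alpha)^{k-1}.$$

Summing over $k\ge2$ and using $nh^\alpha\to0$, the divergence is at most $C(\eta\nu)^2n^2h_1^\alpha h^\alpha=Cc_*^4$. This is below $1/2$ for small $c_*$. □

## S4 Proofs of the corollaries

**Proof of Corollary 1.** If $\mathcal Y$ is flat, normal coordinates at its centre identify it with a convex Euclidean set on which $g(b,y)=y-b$. Then (2.2) gives the oracle rate. If $\alpha_0\le2+\alpha_1$, Theorem 1 gives the same rate. In the remaining case, Theorem 3 with $s_2=0$ gives a lower bound with exponent $2/(2+\alpha_1+\alpha_0)<r_0$. □

**Proof of Corollary 2.** Fréchet means and slopes are computed factor by factor, and (A1) passes to each factor. Apply Theorem 1 to the curved factors and (2.2) to the flat one. Since $r_q$ is nonincreasing in $q$, the risk is $O(n^{-r_{q_*}})$.

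If $q_*>0$, hold the response constant in all factors except a largest curved one. Lemma 1 and Theorem 2 then give the lower bound.

If $q_*=0$, take $\epsilon=n^{-r_0}$ and $h_1=\epsilon^{1/s_1}$. For a unit vector $e$, compare the conditional laws $p(0,0,0)$ and $p(0,0,xc_*\epsilon\phi(u)e)$ from Lemma 4. Both satisfy (A1) for small $c_*$. Their divergence over the sample is at most $Cc_*^2n\epsilon^2h_1^\alpha=Cc_*^2$, so Le Cam's bound applies. □
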